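# On the number of parameters in a matrix function with convex, Lipschitz, or Hölder spectral radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a real $n\times n$ matrix that depends affinely on $m$ independent, unconstrained real parameters. Its spectral radius is convex if the matrix is always symmetric, but in general is not even Lipschitz. We ask how large $m$ can be if the spectral radius is to have a prescribed regularity. The exact maximum is found for every $n$ and every exponent of local Hölder continuity in $(0,1]$, both for the spectral radius and for the largest real part of the eigenvalues. For a locally Lipschitz spectral radius it is $n(n+1)/2+\max\{0,\,2\lfloor (n-1)/3\rfloor-1\}$, which exceeds the dimension of the symmetric matrices when $n\ge4$. For a convex or globally Lipschitz spectral radius it is $n(n+1)/2$. In that dimension these two properties are equivalent, and they hold only for block triangular families with symmetric diagonal blocks, up to a fixed similarity. We also obtain a sharp rank condition that is necessary for Lipschitz continuity near a point where the eigenvalues of maximum modulus are nonzero and nondefective.

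**Key words.** spectral radius, spectral abscissa, eigenvalue optimization, Hölder continuity, spaces of matrices

**AMS subject classifications.** 15A18, 15A30, 47A55, 49J52

## 1. Introduction

Let
$$A(x)=A_0+\sum_{l=1}^m \xi_lA_l,\qquad x=(\xi_1,\dots,\xi_m)^T\in\mathbb R^m, \tag{1.1}$$
where the matrices are real and $n\times n$, and $A_1,\dots,A_m$ are linearly independent. Write $L$ for their span and $\mathcal A=A_0+L$ for the family. The family is *linear* if $\mathcal A=L$. We denote by $\rho$ the spectral radius and by $\alpha$ the spectral abscissa, that is, the largest real part of an eigenvalue.

Overton and Womersley (1988) built their study of the minimization of $\rho(A(x))$ on a contrast. For symmetric families the function is convex, and subgradients are available. For nonsymmetric families it is usually not Lipschitz, so that Clarke's generalized gradient is unavailable as well. This suggests the following question: How many parameters can a family have before convexity, or Lipschitz continuity, is necessarily lost? In particular, is the symmetric family the largest one with these properties? Two examples show what can happen.

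*Example 1.1.* Take $n=2$, $m=3$, and, for a fixed number $\gamma$,
$$A(x)=\begin{bmatrix}\xi_1+\xi_2&\xi_3\\ \gamma\xi_3&\xi_1-\xi_2\end{bmatrix}.$$
The eigenvalues are $\xi_1\pm(\xi_2^2+\gamma\xi_3^2)^{1/2}$. If $\gamma>0$ the family is similar to the symmetric matrices, and if $\gamma=0$ it is triangular. In both cases $\rho$ is convex. If $\gamma<0$, then $\rho$ has square root singularities.

*Example 1.2.* Take $n=4$ and let $\mathcal A$ consist of the matrices
$$A=\begin{bmatrix}X&v\\0&1\end{bmatrix},\qquad X\in\mathbb R^{3\times3},\quad \operatorname{tr}X=0,\quad v\in\mathbb R^3 .$$
Then $\rho(A)=\max\{1,\rho(X)\}$. If $X$ has a multiple eigenvalue $\lambda$, its spectrum is $\lambda,\lambda,-2\lambda$, so $|\lambda|<\rho(A)$. Only simple eigenvalues of the diagonal blocks can therefore determine $\rho$, and $\rho$ is locally Lipschitz on all of $\mathcal A$. This family has 11 parameters, one more than the symmetric family.

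Our main result, Theorem 4.1, gives the largest $m$ compatible with local Hölder continuity of any given exponent in $(0,1]$. The answer is constant for exponents in each interval $(1/(k+1),1/k]$. The values for $n=10$ are as follows.

| Exponent | $1$ | $1/2$ | $1/3$ | $1/4$ |
|---|---|---|---|---|
| linear families, $\rho$ or $\alpha$ | 55 | 60 | 64 | 68 |
| affine families, $\alpha$ | 55 | 61 | 66 | 70 |
| affine families, $\rho$ | 60 | 68 | 77 | 89 |

Convexity and global Lipschitz continuity are more rigid. Theorem 5.2 shows that each forces $m\le n(n+1)/2$, and it lists the families that attain the bound. Up to similarity, the symmetric family is the only one of them without a nontrivial common invariant subspace.

The behavior of $\rho$ and $\alpha$ near a *given* matrix has been studied in depth; see Burke and Overton (1992), (1994) and Moro, Burke, and Overton (1997). Our task is to show that a singular point must exist, knowing only the dimension of the family. A multiple eigenvalue does not suffice: it must achieve the maximum, and it must split rapidly in a direction that belongs to the family.

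The closest earlier results impose conditions on the entire spectrum. Gerstenhaber (1958) determined the largest spaces of nilpotent matrices. Dobovišek (2004) showed that a space of dimension $n(n+1)/2$ whose elements are diagonalizable over $\mathbb R$ is similar to the symmetric matrices; see also de Seguins Pazzis (2016). De Seguins Pazzis (2024) classified the largest spaces of individually triangularizable matrices over many fields, including $\mathbb R$. By Gårding (1959), $\alpha$ is convex on any linear space of matrices with real eigenvalues. Thus Theorem 5.2 contains the last two classifications in the real case, and it assumes nothing about the reality of the eigenvalues. For complex Banach *algebras*, Aupetit (1976) and Zemánek (1977) showed that subadditivity or uniform continuity of $\rho$ amounts to commutativity modulo the radical. Here no multiplicative structure is assumed. To our knowledge, the bounds in terms of regularity are new.

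Section 2 collects the perturbation theory that we need. In § 3 we locate triangular and nearly triangular matrices in an arbitrary family. The maximum dimensions are computed in § 4, and the convex case is treated in § 5. In § 6 we return to the optimality question at nondefective eigenvalues.

## 2. Growth along a line

Throughout, $\varphi$ stands for $\rho$ or $\alpha$, and $k\ge1$ is an integer. An eigenvalue $\lambda$ of $A$ is *active* if $|\lambda|=\rho(A)$ or $\operatorname{Re}\lambda=\alpha(A)$, respectively. In this section the matrices may be complex, but the parameters remain real.

Say that $\varphi$ is *$k$-calm* on $\mathcal A$ if, for each $A\in\mathcal A$ and $X\in L$,
$$\varphi(A+\varepsilon X)\le\varphi(A)+o\big(|\varepsilon|^{1/(k+1)}\big)\qquad(\varepsilon\to0,\ \varepsilon\in\mathbb R). \tag{2.1}$$
This is implied by local Hölder continuity with any exponent greater than $1/(k+1)$. The first lemma is a version of the trace conditions of Burke and Overton (1992), (1994).

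**LEMMA 2.1.** *Let $\varphi$ be $k$-calm on $\mathcal A$, let $\lambda$ be an active eigenvalue of $A\in\mathcal A$, and let $X\in L$. Then the coefficient of $(z-\lambda)^{-k-1}$ in the Laurent expansion of $\operatorname{tr}((zI-A)^{-1}X)$ at $\lambda$ is zero. In particular, $\operatorname{tr}(A^kX)=0$ if $A$ is nilpotent.*

*Proof.* Let $\lambda+\mu_1,\dots,\lambda+\mu_t$ be the eigenvalues of $A+\varepsilon X$ that tend to $\lambda$. The power sums
$$p_j(\varepsilon)=\sum_{l}\mu_l^j=\frac1{2\pi i}\oint (z-\lambda)^j\operatorname{tr}(zI-A-\varepsilon X)^{-1}\,dz,\qquad j\ge1,$$
are analytic in $\varepsilon$ and vanish at zero. Differentiating and integrating by parts gives $p_j'(0)=jc_j$, where $c_j$ is the coefficient of $(z-\lambda)^{-j}$ in the stated expansion.

Put $\delta=|\varepsilon|^{1/(k+1)}$. It suffices to prove that all $\mu_l$ are $o(\delta)$ as $\varepsilon\to0$ from one side, since then $p_{k+1}'(0)=0$. If $\varphi=\rho$ and $\lambda=0$, this is just (2.1).

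Otherwise let $\zeta=1$ for $\varphi=\alpha$ and $\zeta=\bar\lambda/|\lambda|$ for $\varphi=\rho$. By (2.1), $\operatorname{Re}\zeta\mu_l\le o(\delta)$ for each $l$. The sum of these numbers is $\operatorname{Re}\zeta p_1=O(\varepsilon)$, so each is $o(\delta)$. Hence
$$\sum_l|\mu_l|^2=2\sum_l(\operatorname{Re}\zeta\mu_l)^2-\operatorname{Re}\zeta^2p_2=-\varepsilon\operatorname{Re}\zeta^2p_2'(0)+o(\delta^2).$$
Choose the sign of $\varepsilon$ so that the first term on the right is nonpositive. □

**LEMMA 2.2.** *Suppose that the matrices of $\mathcal A$ are block triangular with a common partition. Suppose also that each active eigenvalue of each $A\in\mathcal A$ has algebraic multiplicity at most $k$ in every diagonal block. Then $\varphi$ is locally Hölder with exponent $1/k$ on $\mathcal A$.*

*Proof.* Fix $A\in\mathcal A$. For each block and each active eigenvalue of $A$ in that block, the nearby eigenvalues of the perturbed block are the roots of a monic polynomial of degree $d\le k$. Its coefficients are analytic in the parameters. Near $A$, the function $\varphi$ is the largest modulus, or real part, of the roots of these polynomials.

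Let $p,q$ be two values of one such polynomial, and let $p(z)=0$. The product of the distances from $z$ to the roots of $q$ is $|q(z)-p(z)|=O(\|p-q\|)$. So one of these distances is $O(\|p-q\|^{1/d})$, and the result follows. □

## 3. Triangular matrices in a family

We simplify $L$ by passing to a limit of similar subspaces. The construction is that of generic initial ideals; see Eisenbud (1995, § 15.9). Degeneration to a subspace invariant under triangular similarities was applied to Gerstenhaber's problem by Draisma, Kraft, and Kuttler (2006). Hölder continuity need not survive such a limit, so we use the limit only to find suitable matrices in the original family.

For the sake of § 6, we let $L$ be a real subspace of an algebra $\mathcal M$ of $n\times n$ block diagonal matrices, in which each block ranges over all real, or all complex, matrices of its order. Similarities are taken within $\mathcal M$. The main case is $\mathcal M=\mathbb R^{n\times n}$. Write $E_{ij}$ for the matrix units and $\mathcal N$ for the strictly lower triangular matrices in $\mathcal M$.

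Put $\omega_i=-2^i$ and give position $(i,j)$ the *weight* $\omega_i-\omega_j$. Weights are positive above the diagonal, zero on it, and negative below it. Different off-diagonal positions have different weights. The *leading part* of $X\neq0$ is its nonzero component of largest weight. Let $L^0$ be the real span of the leading parts of the nonzero elements of $L$.

Gaussian elimination gives a basis of $L$ whose leading parts are a basis of $L^0$. Thus $\dim L^0=\dim L$, and every nonzero element of $L^0$ of a single weight is a leading part. With $S_\sigma=\operatorname{diag}(\sigma^{\omega_i})$, we have
$$L_\sigma:=S_\sigma LS_\sigma^{-1}\longrightarrow L^0\qquad(\sigma\to\infty). \tag{3.1}$$
Two further consequences of the definition will be used repeatedly:

* The diagonal matrices in $L^0$ are exactly the diagonals of the lower triangular matrices in $L$.
* If $cE_{ij}\in L^0$ with $i>j$, then some element of $L\cap\mathcal N$ has $(i,j)$ entry $c$, and $cE_{ij}$ is a limit of elements of $L_\sigma\cap\mathcal N$.

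**LEMMA 3.1.** *After replacing $L$ by a similar subspace, we have $[E,L^0]\subseteq L^0$ for every strictly upper triangular $E\in\mathcal M$.*

*Proof.* Let $v(L)$ be the exterior product of a basis of $L$. The real exterior powers of $\mathcal M$ are graded by total weight, and the top component of $v(L)$ is $v(L^0)$, up to a factor. Call its weight $\eta(L)$. The function $\eta$ takes finitely many values and is lower semicontinuous.

Choose $L$ in its similarity class to maximize $\eta$. By (3.1), a subspace similar to $L^0$ is a limit of subspaces similar to $L$. Its value of $\eta$ is therefore at most $\eta(L)=\eta(L^0)$.

Let $E=cE_{ij}\in\mathcal M$ with $i<j$, and let $\partial$ be the derivation of the exterior algebra induced by $X\mapsto[E,X]$. Similarity by $e^{sE}$ takes $v=v(L^0)$ to
$$v+s\,\partial v+\tfrac12s^2\partial^2v+\cdots,$$
a finite sum whose terms have strictly increasing weights. Maximality forces $\partial v=0$. Hence $L^0$ is invariant under these similarities, and differentiation at $s=0$ completes the proof. □

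When the conclusion of Lemma 3.1 holds, we say that $L$ is in *general position*. Join the indices $l$ and $l+1$ if $L^0$ contains a nonzero multiple of $E_{l+1,l}$. This divides $\{1,\dots,n\}$ into intervals, which we call *runs*.

**LEMMA 3.2.** *Let $L$ be in general position.*

(a) *The matrices in $L^0$ are block upper triangular with respect to the runs.*

(b) *$L^0$ contains every upper triangular matrix of $\mathcal M$ that has trace zero and is supported on the diagonal block of one run.*

(c) *If $\varphi$ is $k$-calm on the linear family $L$, then every run has length at most $k$.*

*Proof.* (a) Suppose that $0\ne cE_{ij}\in L^0$ and $j\le l<i$. Take the commutator with $E_{l+1,i}$ if $l+1<i$, and then with $E_{jl}$ if $j<l$. This gives $cE_{l+1,l}\in L^0$. So $i$ and $j$ lie in one run.

(b) If $0\ne cE_{l+1,l}\in L^0$, commutators with the multiples of $E_{l,l+1}$ give all multiples of $E_{ll}-E_{l+1,l+1}$ in $\mathcal M$. This accounts for the diagonal matrices. For $i<j$ in the same run, use $[E_{ii}-E_{jj},zE_{ij}]=2zE_{ij}$.

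(c) Suppose that $j,\dots,j+k$ lie in one run. Then $L^0$ contains $X=E_{j,j+k}$ and a matrix $N=\sum_{l=j}^{j+k-1}c_lE_{l+1,l}$ with all $c_l\ne0$. These are limits of matrices $X_\sigma\in L_\sigma$ and $N_\sigma\in L_\sigma\cap\mathcal N$. Since $L_\sigma$ is similar to $L$, Lemma 2.1 gives $\operatorname{tr}(N_\sigma^kX_\sigma)=0$. But the limit is $\operatorname{tr}(N^kX)=\prod c_l\neq0$. □

Affine families need a further step, because they need not contain a triangular matrix. For the rest of this section let $\mathcal M=\mathbb R^{n\times n}$, with $L$ in general position.

Call $l\in\{1,\dots,n-1\}$ a *gap* if $E_{l,l+1}\notin L^0$. At a gap, every diagonal matrix in $L^0$ has equal entries in positions $l$ and $l+1$, as its commutator with $E_{l,l+1}$ shows. By Lemma 3.2(b), both $\{l\}$ and $\{l+1\}$ are then runs. If $l$ is not a gap, commutators give $E_{ij}\in L^0$ for all $i\le l<j$.

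Cut $\{1,\dots,n\}$ after each index that is not a gap, and let $\mathcal Q$ be the algebra of block *lower* triangular matrices for this partition. Each index in a run of length at least two forms a $1\times1$ block of $\mathcal Q$. If there are no gaps, $\mathcal Q$ consists of the lower triangular matrices.

We have just seen that $L^0+\mathcal Q=\mathbb R^{n\times n}$. The same holds for $L_\sigma$ when $\sigma$ is large. Since $\mathcal Q$ is invariant under diagonal similarity,
$$L+\mathcal Q=\mathbb R^{n\times n},\qquad\text{and so}\qquad \mathcal A\cap\mathcal Q\neq\emptyset . \tag{3.2}$$

**LEMMA 3.3.** *If $\varphi$ is $k$-calm on $\mathcal A$, then no $A\in\mathcal A\cap\mathcal Q$ has both of the following properties:*

(i) *there are indices $j,\dots,j+k$ in one run whose diagonal entries all equal the same active eigenvalue $\lambda$;*

(ii) *in the partition defining $\mathcal Q$, no diagonal block of order two or more contains an active eigenvalue of $A$.*

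*Proof.* Suppose that $A$ has both properties. They persist when a small $N\in L\cap\mathcal N$ is added. For $j\le l<j+k$, the $(l+1,l)$ entry of $A+N$ is a nonconstant affine function of $N$. We may therefore assume that these $k$ entries of $A$ are nonzero.

By (3.2), $L$ contains a matrix $X=E_{j,j+k}+Z$ with $Z\in\mathcal Q$. Writing $G(z)=(zI-A)^{-1}$, we have
$$\operatorname{tr}(G(z)X)=G(z)_{j+k,j}+\operatorname{tr}(G(z)Z).$$
The last term involves only diagonal blocks, so by (ii) it has at most a simple pole at $\lambda$.

The principal submatrix of $A$ on $j,\dots,j+k$ is $\lambda I+N'$, with $N'$ strictly lower triangular. By block triangularity, the corresponding submatrix of $G(z)$ is $\sum_{l=0}^k (z-\lambda)^{-l-1}(N')^l$. The coefficient of $(z-\lambda)^{-k-1}$ in $G(z)_{j+k,j}$ is thus the product of the $k$ nonzero subdiagonal entries. This contradicts Lemma 2.1. □

## 4. The maximum number of parameters

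Fix $k$. Call a run, a block, or a part of a partition *short* if its size is at most $k$, and *long* otherwise. Define
$$w(s)=\begin{cases}\binom s2,&0\le s\le k,\\[2pt] \binom s2-1,&s>k.\end{cases}$$
For $h\ge k$, let $W_h(n)$ be the maximum of $\sum w(s_i)$ over the partitions $n=s_1+\dots+s_p$ into positive parts that are all at most $h$, at least one of them short.

This maximum is explicit. If $n=qh+r$ with $1\le r\le h$, then
$$W_h(n)=\begin{cases}q\,w(h)+w(r),&r\le k,\\ q\,w(h)+w(r-1),&r>k.\end{cases} \tag{4.1}$$
Indeed, the increments of $w$ are $0,1,\dots,k-1,k-1,k+1,\dots$, so $w$ is convex. If $r\le k$, the admissible partition $(h,\dots,h,r)$ majorizes all the others. If $r>k$, an admissible partition has at least $q+2$ parts, and is therefore majorized by $(h,\dots,h,r-1,1)$.

**THEOREM 4.1.** *Let $1/(k+1)<\beta\le1/k$. The largest $m$ for which $\varphi$ is locally Hölder with exponent $\beta$ on some family* (1.1) *is $n(n+1)/2+e$, where*

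(A) *$e=W_k(n)$ for linear families and $\varphi=\rho$ or $\alpha$;*

(B) *$e=W_{k+1}(n)$ for affine families and $\varphi=\alpha$;*

(C) *$e=\max\{W_k(n),\,W_{2k+1}(n)-1\}$ for affine families and $\varphi=\rho$.*

*In each case, $\varphi$ fails even to be $k$-calm on every family of that kind with more parameters.*

*Proof.* We first construct families that attain the bounds. The block upper triangular matrices with block sizes $s_1,\dots,s_p$ form a space of dimension $n(n+1)/2+\sum\binom{s_i}2$. In each case we start from such a space and check the hypothesis of Lemma 2.2.

(A) Take a partition attaining $W_k(n)$. All blocks are short, so there is nothing to check.

(B) Take a partition attaining $W_{k+1}(n)$ and select a short block. Let $\tau$ be the mean of its eigenvalues, and require the mean eigenvalue of each long block to be $\tau-1$. This costs one parameter for each long block. An eigenvalue of multiplicity $k+1$ in such a block equals $\tau-1$, and is inactive because $\alpha\ge\tau$.

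(C) The value $W_k(n)$ is supplied by (A). For the other value, take a partition attaining $W_{2k+1}(n)$. Require every long block to have trace zero and one short block to have trace one. Then $\rho>0$ throughout the family. If an active eigenvalue occurred $k+1$ times in a long block, the trace condition would give $(k+1)\rho\le k\rho$, which is impossible.

For the upper bounds, assume that $\varphi$ is $k$-calm on $\mathcal A$, and apply a similarity that puts $L$ in general position. Let the runs have lengths $s_1,\dots,s_p$, of which $b$ are long.

To each diagonal matrix in $L^0$ assign the vector of its means over the runs. These vectors form a subspace $T\subseteq\mathbb R^p$. By Lemma 3.2(b), *every* diagonal matrix whose vector of means lies in $T$ is the diagonal of a lower triangular element of $L$.

Put $\chi=1$ if there is a gap, and $\chi=0$ otherwise. Counting the dimensions of $L^0$ below, on, and above the diagonal gives
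$$m\le\frac{n(n+1)}2+\sum_{i=1}^p\binom{s_i}2-\operatorname{codim}T-\chi. \tag{4.2}$$
Together with Lemma 3.2(c), this proves (A).

For (B) and (C), choose $A\in\mathcal A\cap\mathcal Q$. After adding a lower triangular element of $L$, we may assume that its diagonal is constant on each run. We shall consider matrices $A+X_0+RX_1$ with $R\to\infty$, where $X_0,X_1\in L$ are lower triangular and the diagonal of $X_1$ vanishes outside the long runs. The diagonal blocks of $X_1$ outside those runs, in the partition defining $\mathcal Q$, are nilpotent. So the eigenvalues of the corresponding blocks of $A+X_0+RX_1$ are $o(R)$. In particular, property (ii) of Lemma 3.3 holds for large $R$ whenever $\varphi$ grows like a positive multiple of $R$.

*Step 1. Every run has length at most $k+1$ if $\varphi=\alpha$, and at most $2k+1$ if $\varphi=\rho$.*

Suppose that a run has greater length $s$, and let $\theta$ be the sum of the diagonal entries of $A$ on it. For $\varphi=\alpha$ put $\lambda=R$. For $\varphi=\rho$ put $\lambda=\pm R$, with the sign chosen so that $\lambda\theta\ge0$. Choose $X_0,X_1$, with diagonals supported on this run, so that its first $k+1$ diagonal entries become $\lambda$ and the others become
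$$\mu=\frac{\theta-(k+1)\lambda}{s-k-1}.$$
This is possible because the sum is unchanged.

Let $R$ be large. For $\varphi=\alpha$ we have $\mu<\lambda$. For $\varphi=\rho$ we have $|\mu|\le|\lambda|$, because $s-k-1\ge k+1$. All other eigenvalues are $o(R)$. Thus $\lambda$ is active, contradicting Lemma 3.3.

*Step 2. No nonzero vector in $T$ is supported on the long runs. Hence $\operatorname{codim}T\ge b$.*

Let $\tau$ be such a vector. Changing its sign if necessary, assume that it has a positive entry. Take $X_0=0$, and let $X_1$ have the constant diagonal $\tau_i$ on the $i$th run. For large $R$, the active eigenvalues of $A+RX_1$ occur only on long runs, and the diagonal is constant on each of them. This again contradicts Lemma 3.3.

*Step 3. There is a short run.*

Otherwise there are no gaps, so $A$ is lower triangular. Its diagonal is constant on each run, and all runs are long. Then $A$ itself contradicts Lemma 3.3.

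Steps 1–3 and (4.2) prove (B).

*Step 4. If $\varphi=\rho$ and $b\ge1$, then $\operatorname{codim}T+\chi\ge b+1$.*

Otherwise $\chi=0$ and $\operatorname{codim}T=b$. By Step 2, $T$ then projects bijectively onto the coordinates of the short runs. So $\mathcal A$ contains a lower triangular matrix whose diagonal is constant on each run and zero on every short run. Its spectral radius, which may be zero, is attained on a long run. This contradicts Lemma 3.3, in which (ii) is now vacuous.

For $\varphi=\rho$, inequality (4.2) therefore bounds $m-n(n+1)/2$ by $W_k(n)$ if $b=0$, and by $W_{2k+1}(n)-1$ if $b\ge1$. This proves (C). □

**COROLLARY.** *The largest number of parameters in a family* (1.1) *with locally Lipschitz spectral abscissa is $n(n+1)/2$. For a locally Lipschitz spectral radius it is*
$$\frac{n(n+1)}2+\max\Big\{0,\ 2\Big\lfloor\frac{n-1}3\Big\rfloor-1\Big\}.$$

*Proof.* For $k=1$ we have $w(1)=w(2)=0$ and $w(3)=2$. Apply (4.1). □

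*Remark.* In particular, Example 1.2 is optimal. For fixed $k$ and $n\to\infty$, the ratio $e/n$ in cases (A), (B), and (C) tends to
$$\frac{k-1}2,\qquad \frac k2-\frac1{k+1},\qquad k-\frac1{2k+1},$$
respectively. The difference between $\alpha$ and $\rho$ comes from Step 1. A single eigenvalue far to the left can balance the trace of $k+1$ rightmost eigenvalues. To balance $k+1$ equal eigenvalues of maximum modulus, at least $k+1$ others are needed.

## 5. The convex case

For an ordered partition $n=s_1+\dots+s_p$, let $\mathcal S(s_1,\dots,s_p)$ be the space of real block upper triangular matrices with symmetric diagonal blocks of these sizes. Its dimension is $n(n+1)/2$. On it, $\rho$ is the largest spectral norm of a diagonal block, and $\alpha$ is the largest eigenvalue of such a block. Both functions are convex and globally Lipschitz.

**LEMMA 5.1.** *Suppose that $L\oplus\mathcal N=\mathbb R^{n\times n}$ and that $\varphi$ is $1$-calm on $\mathcal A$. Then $\mathcal A=L$, and $L$ is similar to some $\mathcal S(s_1,\dots,s_p)$.*

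*Proof.* We first claim that every active eigenvalue $\lambda$ of a lower triangular $A\in\mathcal A$ is nondefective. Let $Y$ be the coefficient of $(z-\lambda)^{-2}$ in $(zI-A)^{-1}$, that is, the nilpotent part of $A$ at $\lambda$. By Lemma 2.1, $\operatorname{tr}(YX)=0$ for $X\in L$. Since $Y$ is lower triangular, the same holds for $X\in\mathcal N$. So $Y=0$, as claimed.

By hypothesis $\mathcal A$ meets $\mathcal N$. The claim shows that the common matrix is zero. Thus $\mathcal A=L$.

Each real diagonal matrix $D$ is the diagonal of a unique lower triangular matrix $\Phi(D)\in L$, and $\Phi$ is linear. If $D$ has diagonal entries $\pm1$, the claim, applied to $\pm\Phi(D)$, shows that $\Phi(D)$ is diagonalizable. Hence $\Phi(I)=I$, and $\Phi(D)$ is idempotent whenever $D$ has entries $0$ and $1$.

Put $F_i=\Phi(E_{ii})$. For $i\ne j$, the matrices $F_i$, $F_j$, and $F_i+F_j$ are idempotent, which forces $F_iF_j=F_jF_i=0$. Therefore $\Phi(D)^2=\Phi(D^2)$ for every $D$. In particular, the square of any lower triangular element of $L$ lies in $L$.

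Now let $X_0=\Phi(\operatorname{diag}(1,\dots,n))$. Since its eigenvalues are real and distinct, any $X\in L$ near $X_0$ can be made lower triangular by a real similarity near the identity. Such a similarity preserves the hypotheses of the lemma, so $X^2\in L$. This is a polynomial condition on $X$, and so it holds throughout $L$. By polarization, $L$ is closed under the product $X\circ Y=XY+YX$.

The $F_i$ are the spectral projectors of $X_0$. Diagonalize $X_0$ by a lower triangular similarity, which preserves $\mathcal N$. We may then assume that $L$ contains all diagonal matrices. For $i<j$, choose $X\in L\cap(E_{ij}+\mathcal N)$. Then
$$G_{ij}:=E_{ii}\circ(E_{jj}\circ X)=E_{ij}+a_{ij}E_{ji}\in L$$
for some real $a_{ij}$. These matrices and the $E_{ii}$ form a basis of $L$. For $i<j<l$ we have $G_{ij}\circ G_{jl}=E_{il}+a_{ij}a_{jl}E_{li}$, whence
$$a_{il}=a_{ij}a_{jl}. \tag{5.1}$$

Suppose that $a_{ij}=-c^2<0$. Then $N=G_{ij}+c(E_{ii}-E_{jj})\in L$ is nilpotent, but $\operatorname{tr}(NE_{ii})=c\ne0$, contrary to Lemma 2.1. So all $a_{ij}$ are nonnegative, and a diagonal similarity makes each $a_{i,i+1}$ equal to $0$ or $1$. Cut the index set wherever $a_{i,i+1}=0$. By (5.1), $a_{ij}=1$ within the resulting blocks and $a_{ij}=0$ between them. □

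**THEOREM 5.2.** *Let $\varphi=\rho$ or $\alpha$. If $\varphi$ is convex or globally Lipschitz on the family* (1.1)*, then $m\le n(n+1)/2$. When $m=n(n+1)/2$, the following are equivalent:*

(a) *$\varphi$ is convex on $\mathcal A$;*

(b) *$\varphi$ is globally Lipschitz on $\mathcal A$;*

(c) *$\mathcal A$ is linear and $\varphi$ is $1$-calm on it;*

(d) *$\mathcal A$ is similar to some $\mathcal S(s_1,\dots,s_p)$.*

*Proof.* By continuity and positive homogeneity,
$$\varphi(X)=\lim_{R\to\infty}R^{-1}\varphi(A+RX),\qquad A\in\mathcal A,\ X\in L. \tag{5.2}$$
If $\varphi$ is convex on $\mathcal A$, then (5.2) gives $\varphi(A+X)-\varphi(A)\le\varphi(X)\le\|X\|_2$. Thus (a) implies (b), whatever the value of $m$. Under (b), equation (5.2) shows that $\varphi$ is Lipschitz on $L$.

Consequently, under any of (a)–(c), $\varphi$ is $1$-calm on both $\mathcal A$ and $L$. Put $L$ in general position. By Lemma 3.2, $L^0$ consists of upper triangular matrices, so $L\cap\mathcal N=\{0\}$. This proves the bound. In the case of equality, $L\oplus\mathcal N=\mathbb R^{n\times n}$, and Lemma 5.1 gives (d). We have already noted that (d) implies the other statements. □

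*Example 5.1.* With fewer parameters, (a) and (b) are not equivalent. Let $J$ be the $2\times2$ rotation through a right angle, and put
$$A(x)=\begin{bmatrix}0&4\xi_1I+\xi_2J\\ \xi_1I+4\xi_2J&0\end{bmatrix}.$$
Then $\rho=\big((16\xi_1^2+\xi_2^2)(\xi_1^2+16\xi_2^2)\big)^{1/4}$. This function is positively homogeneous and smooth away from the origin, so it is globally Lipschitz. It is not convex, because its values at $(1,0)$, $(0,1)$, and $(1,1)$ are $2$, $2$, and $\sqrt{17}>4$.

## 6. The case of nondefective active eigenvalues

The results for linear families also give local information. Suppose that $\rho_0=\rho(A(x_0))>0$ and that all active eigenvalues of $A(x_0)$ are nondefective. Let $\lambda_1,\dots,\lambda_r$ be the distinct real ones, and $\lambda_{r+1},\dots,\lambda_{r+s}$ those with positive imaginary part. Let $t_j$ be the multiplicity of $\lambda_j$.

Choose matrices $Q_j$ and $P_j^T$ of right and left eigenvectors with $P_j^TQ_j=I_{t_j}$, real for $j\le r$. For $d=(\delta_1,\dots,\delta_m)^T$, put
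$$C(d)=\frac1{\rho_0}\operatorname{diag}_{j}\Big(\bar\lambda_j\sum_{l=1}^m\delta_lP_j^TA_lQ_j\Big).$$
Lemma 3.4 of Overton and Womersley (1988) states, in this notation, that the directional derivative of $\rho(A(x))$ exists and is
$$\rho'(x_0;d)=\alpha(C(d)). \tag{6.1}$$

Let $K$ be the real span of the matrices $C(d)$, the identity, and, for each $j>r$, the matrix that is $\sqrt{-1}\,I_{t_j}$ in block $j$ and zero elsewhere. The dual matrix test of Overton and Womersley assumes that $K$ has the full dimension $\sum_{j\le r}t_j^2+2\sum_{j>r}t_j^2$.

**THEOREM 6.1.** *Under the assumptions above, if $\rho(A(x))$ is Lipschitz near $x_0$, then*
$$\dim K\le\sum_{j\le r}\frac{t_j(t_j+1)}2+\sum_{j>r}t_j(t_j+1). \tag{6.2}$$
*More generally, if $\rho'(x_0;\cdot)$ is locally Hölder with an exponent greater than $1/(k+1)$, the same bound holds with $\sum_{j\le r}W_k(t_j)+2\sum_{j>r}W_k(t_j)$ added to the right-hand side. These bounds are attained for all multiplicities.*

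*Proof.* A Lipschitz constant for $\rho(A(x))$ near $x_0$ is also one for $\rho'(x_0;\cdot)$. So (6.2) follows from the second assertion with $k=1$.

Adding $\gamma I$ to $C(d)$ increases $\alpha$ by $\gamma$, and an imaginary shift of a block leaves $\alpha$ unchanged. By (6.1), $\alpha$ is therefore $k$-calm on $K$. Apply Lemmas 3.1 and 3.2 in the algebra $\mathcal M$ with $r$ real and $s$ complex blocks. In every block, $K^0$ is block upper triangular with runs of length at most $k$. Counting real dimensions gives the bound.

For sharpness, take the direct sum of the matrices $\lambda_j(I+X_j)$, written in real form for $j>r$, at the point where all $X_j$ vanish. Let $X_j$ range over the real or complex block upper triangular matrices, respectively, for a partition attaining $W_k(t_j)$. Equality holds, and Lemma 2.2 shows that both $\rho$ and its directional derivative are locally Hölder with exponent $1/k$. □

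For one real active eigenvalue, equality in (6.2) restores the optimality condition of the symmetric theory (Overton and Womersley (1988, Theorem 4.1)).

**COROLLARY.** *Suppose that the only active eigenvalue of $A(x_0)$ is real, nonzero, and nondefective, with multiplicity $t$. Put $B_l=P_1^TA_lQ_1$. Assume that $\rho(A(x))$ is Lipschitz near $x_0$ and that $\{I,B_1,\dots,B_m\}$ has rank at least $t(t+1)/2$. Then the eigenvectors can be chosen so that all $B_l$ lie in one space $\mathcal S(s_1,\dots,s_p)$, and $\rho'(x_0;\cdot)$ is convex. With this choice, $\rho'(x_0;d)\ge0$ for all $d$ if and only if there is a symmetric positive semidefinite matrix $U$, block diagonal for the same partition, with*
$$\operatorname{tr}U=1,\qquad \operatorname{tr}(UB_l)=0,\quad l=1,\dots,m.$$

*Proof.* By Theorem 6.1 the rank is exactly $t(t+1)/2$. Theorem 5.2, applied to $\alpha$ on $K$, gives the stated form. By (6.1),
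$$\rho'(x_0;d)=\max_U\ \operatorname{sign}(\lambda_1)\sum_l\delta_l\operatorname{tr}(UB_l),$$
where $U$ ranges over the block diagonal symmetric positive semidefinite matrices of trace one. This is the support function of a compact convex set. It is nonnegative everywhere exactly when that set contains the origin. □

The maximum dimensions are thus known for every exponent, but the extremal families have been classified only in the situation of Theorem 5.2. We do not know whether, for $k\ge2$, every extremal linear family is similar to a full block triangular algebra. Nor do we know whether every extremal affine family with locally Lipschitz spectral radius has a nontrivial common invariant subspace when $n\ge4$.
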